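# Sharp Curvature Thresholds for Inversion-Free Natural Gradient Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inversion-free natural gradient method of Draca, Matsubara and Tran carries a running estimate of the Fisher information between tangent spaces by a vector transport. In flat space, such an estimate is consistent whenever the iterates converge. We show that curvature creates two sharp thresholds for step sizes of order $n^{-\alpha}$. For any non-flat transport and a generic model, the threshold for consistency is $\alpha=1/2$. For parallel transport under the information equality, it drops to $\alpha=1/3$. Consistency fails at both critical values. We then show that the transport can take control of the optimisation when $\alpha<1/2$. On Hadamard manifolds of negative Ricci curvature, the differentiated exponential map makes the iterates almost surely unbounded, for every objective. On the sphere with projection transport, the iterates converge even with a constant step size, but the preconditioner forgets the Fisher information. In a well-specified model it becomes that of full-matrix AdaGrad, with an explicit learning rate.

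## 1 Introduction

Natural gradient descent (Amari, 1998) preconditions each step by the inverse Fisher information. This matrix is rarely available in closed form. Amari et al. (2000) and Godichon-Baggioni et al. (2024) replace it by a running average of outer products of scores, whose inverse is cheap to update. In $\mathbb R^d$ the average converges to the Fisher information whenever the iterates converge, whatever the step sizes.

Draca et al. (2026) extend the method to Riemannian manifolds by transporting the average to each new iterate. They work with step sizes of order $n^{-\alpha}$, $\alpha\in(1/2,1)$. For $\alpha>2/3$ they prove that the estimate is consistent, with error $n^{1-3\alpha/2}$ up to logarithms. They trace the restriction to holonomy and ask what happens for $\alpha\le2/3$. Behind this lies a basic question about their method: for which step sizes does it compute the natural gradient, and what does it compute otherwise? The common choices $\alpha=1/2$ and $\alpha=0$ are not covered by their theory.

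Path dependence of transport is a recognised difficulty for adaptive methods (Bécigneul and Ganea, 2019). Lezcano-Casado (2020) points out that it has a topological origin and avoids it by trivialisations. Das and Snášel (2026) bound the holonomy bias of transported independent samples, and Chang et al. (2026) bound its effect on confidence radii. Guan et al. (2026) obtain Euclidean rates for a covariance estimator transported along averaged iterates, for $\alpha>1/2$. To our knowledge, no earlier work finds a step size at which a transported estimator fails, or identifies its limit after failure.

This paper contributes the following results.

1. **The threshold $1/2$.** Every transport exerts an explicit drift on the estimate. When the drift is nonzero, the threshold for consistency is exactly $1/2$ (Theorem 4.1). On manifolds such as $S^2$, no smooth transport avoids it for all models.
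2. **The threshold $1/3$.** For parallel transport, the information equality cancels the drift for every preconditioner. Only a random rotation remains, and the threshold is exactly $1/3$ (Theorem 4.2).
3. **Divergence.** In negative curvature, the algorithm with the exponential map and its differential diverges almost surely for $\alpha<1/2$ (Theorem 5.1).
4. **An AdaGrad limit.** On the sphere, we prove global convergence for $0\le\alpha<1/2$ and identify the limiting preconditioner. It depends on neither the Fisher information nor the scale of the step sizes (Theorem 6.1).

The drift comes from the signed area swept out by the iterates. Mean area is a known measure of broken detailed balance in diffusions (see du Buisson et al., 2023), and Chaudhari and Soatto (2018) discuss such circulation for stochastic gradient descent. Friz et al. (2015) show in another setting that area can survive in a limit. The new feature here is feedback: the area changes the preconditioner, which in turn determines the area. We handle it by the Poisson equation method (Benveniste et al., 1990), carried to third order in the step size.

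Section 2 fixes the setting, Section 3 introduces the drift, and Section 4 states the thresholds. Sections 5 and 6 treat negative curvature and the sphere, and Section 7 concludes. All proofs are in the Supplementary Material.

## 2 Background

### 2.1 Geometric preliminaries

Let $\mathcal M$ be a connected Riemannian manifold of dimension $d$ with a retraction $\mathcal R$. Write $\Gamma_{\theta,\theta'}$ for geodesic parallel transport. The curvature tensor $R$ is signed so that $R(x,w)=xw^\top-wx^\top$ on the unit sphere.

A *transport* is a family of invertible linear maps $U_{\theta,\theta'}:T_\theta\mathcal M\to T_{\theta'}\mathcal M$ with $U_{\theta,\theta}=\mathrm{Id}$. We require $U$ to be smooth near the diagonal and $\mathcal R$ to be smooth near the zero section. For long steps, both may be defined in any measurable way.

### 2.2 The inversion-free iteration

Let $\mathcal L$ be the objective and $I_F$ the Fisher information operator. From any $\theta_1$ and $\mathbf H_1\succ0$, the algorithm computes
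$$
\begin{aligned}
\theta_{n+1}&=\mathcal R_{\theta_n}(v_n),& v_n&=-\tau_n\mathbf H_n^{-1}g_n,\\
(n+1)\mathbf H_{n+1}&=n\,U_n^{-*}\mathbf H_nU_n^{-1}+\phi_{n+1}\phi_{n+1}^*,& U_n&=U_{\theta_n,\theta_{n+1}}.
\end{aligned}\tag{2.1}
$$
Here $g_n$ is a stochastic gradient, $\phi_{n+1}$ is a score vector at $\theta_{n+1}$, and $\tau_n=c_0(c_1+n)^{-\alpha}$ with $c_0>0$, $c_1\ge0$. We call $Q_n=\tau_n\mathbf H_n^{-1}$ the *gain*. Algorithm 1 of Draca et al. (2026), with vector transport $\mathcal T$, is the case $U_{\theta,\theta'}=\mathcal T_{\theta',\theta}^*$.

Let $\mathcal F_n$ be the history up to the computation of $\mathbf H_n$. Put $\mathcal G_n=\mathcal F_n\vee\sigma(g_n)$ and $\mathbb E_n=\mathbb E[\,\cdot\mid\mathcal F_n]$. The following assumption holds throughout.

**Assumption 2.1.** We have
$$
\mathbb E_ng_n=\nabla\mathcal L(\theta_n),\qquad \mathbb E_n[g_ng_n^*]=C(\theta_n),\qquad \mathbb E[\phi_{n+1}\phi_{n+1}^*\mid\mathcal G_n]=I_F(\theta_{n+1}),
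$$
where $\mathcal L,C,I_F$ are smooth and $C,I_F$ are positive definite. For each $p\ge1$ there is a continuous function $M_p$ with $\mathbb E_n|g_n|^p\le M_p(\theta_n)$ and $\mathbb E[|\phi_{n+1}|^p\mid\mathcal G_n]\le M_p(\theta_{n+1})$.

## 3 The Drift of a Transported Operator

Let $\theta^*$ be a nondegenerate local minimiser. In an orthonormal basis of $T_{\theta^*}\mathcal M$, put
$$
A=\nabla^2\mathcal L(\theta^*),\qquad C=C(\theta^*),\qquad F=I_F(\theta^*).
$$

### 3.1 Transport around a small triangle

Let $\theta=\exp_{\theta^*}x$ and $\theta'=\exp_{\theta^*}(x+w)$. The map below is the identity if $x=0$ or $w=0$, so it has an expansion
$$
U_{\theta^*,\theta'}^{-1}U_{\theta,\theta'}U_{\theta^*,\theta}=I+\mathcal K(x,w)+O\big(|x||w|(|x|+|w|)\big)\tag{3.1}
$$
with $\mathcal K$ bilinear. We call $U$ *flat* at $\theta^*$ if $\mathcal K=0$. Extend $\mathcal K$ linearly to matrices by $\mathcal K[xw^\top]=\mathcal K(x,w)$, and put $\Omega(x,w)=\mathcal K(w,x)-\mathcal K(x,w)$.

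Appendix C shows that $\Omega$ is the curvature of the connection induced by $U$, and verifies this table.

| Vector transport $\mathcal T$ | $\mathcal K(x,w)z$ |
|---|---|
| Parallel transport | $-\frac12R(x,w)z$ |
| Differentiated exponential map | $-\frac12R(x,w)z+\frac16\big(R(z,x)w+R(z,w)x\big)$ |
| Projection, for a Euclidean submanifold | $\mathrm{II}_w^*\mathrm{II}_xz$ |

Here $\mathrm{II}_x=\mathrm{II}(x,\cdot)$ is the second fundamental form.

### 3.2 The drift

For $Z\succ0$, let $\Sigma(Z)\succ0$ be the unique solution of the Lyapunov equation
$$
A\Sigma Z+Z\Sigma A=C,\qquad\text{equivalently}\qquad Z^{-1}A\Sigma+\Sigma AZ^{-1}=Z^{-1}CZ^{-1}.\tag{3.2}
$$
Define the *drift*
$$
\mathcal D(Z)=Z\,\mathcal K[M]+\mathcal K[M]^\top Z,\qquad M=\Sigma(Z)AZ^{-1}.\tag{3.3}
$$
Informally, a fixed gain $\tau Z^{-1}$ gives the error $x$ covariance $\tau\Sigma(Z)$, and the next step $w$ satisfies $\mathbb E[xw^\top]\approx-\tau^2M$. One transport then changes $Z$ by about $\tau^2\mathcal D(Z)$ on average.

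**Proposition 3.1.**

1. *If $\mathcal K\ne0$, then $\mathcal D(F)\ne0$ for an open dense set of positive definite triples $(A,C,F)$.*
2. *If the universal cover of $\mathcal M$ is not parallelisable, every transport has $\mathcal K\neq0$ on a nonempty open set.*
3. *We have $\mathcal D(F)\ne0$ for all triples in two cases: the differentiated exponential map where the Ricci tensor is semidefinite and nonzero, and projection where $\mathrm{II}\ne0$.*
4. *If $C$ is a multiple of $A$ and $\mathcal K(x,x)=0$ for all $x$, then $\mathcal D(Z)=0$ for every $Z$.*

Part 2 covers $S^d$ for $d\notin\{1,3,7\}$ (Bott and Milnor, 1958). Part 3 covers the Bures–Wasserstein manifold of multivariate Gaussians, whose curvature is nonnegative and nonzero (Takatsu, 2011). The condition on $C$ in part 4 is the information equality of well-specified maximum likelihood, with any batch size.

Every triple occurs in a likelihood problem. In normal coordinates near $\theta^*$, fit $\mathcal N(\mu(x),I)$ with $\mu(x)=(F^{1/2}x,\frac12x^\top(F-A)x)$ to Gaussian data with mean $(0,1)$ and covariance $\mathrm{diag}(F^{-1/2}CF^{-1/2},1)$.

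## 4 Convergence Analysis

Let $\alpha\in(0,1)$. Near $\theta^*$, write $H_n=U_{\theta^*,\theta_n}^*\mathbf H_nU_{\theta^*,\theta_n}$. Consider the events
$$
\mathcal E=\Big\{\theta_n\to\theta^*,\ \sup_n\big(\|\mathbf H_n\|+\|\mathbf H_n^{-1}\|\big)<\infty\Big\},\qquad \mathcal E_F=\{\theta_n\to\theta^*,\ H_n\to F\}\subseteq\mathcal E .
$$
On $\mathcal E_F$ the algorithm is asymptotically a natural gradient method.

**Theorem 4.1.**

1. *If $\alpha\le1/2$ and $\mathcal D(F)\ne0$, then $\mathbb P(\mathcal E_F)=0$.*
2. *If $\alpha>1/2$, then almost surely on $\mathcal E$, for every $\epsilon>0$,*
$$
H_n=F+\Big(\frac{c_0^2}{2-2\alpha}\mathcal D(F)+o(1)\Big)n^{1-2\alpha}+O(n^{-1/2+\epsilon}).
$$

For $1/2<\alpha<3/4$ and $\mathcal D(F)\neq 0$, the leading error is thus a deterministic bias. When the drift vanishes identically, consistency extends beyond the range $\sum\tau_n^2<\infty$.

**Theorem 4.2.** *Suppose that $C$ is a multiple of $A$ and that $\mathcal K(x,x)=0$ for all $x$.*

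1. *If $\alpha\le1/3$ and $F\Omega(x,w)+\Omega(x,w)^\top F\ne0$ for some $x,w$, then $\mathbb P(\mathcal E_F)=0$.*
2. *If $\alpha>1/3$, then almost surely on $\mathcal E$, for every $\epsilon>0$,*
$$
\|H_n-F\|=O\big(n^{-\min(1,\,3\alpha-1)/2+\epsilon}\big).
$$

For parallel transport, the condition in part 1 says that $F$ fails to commute with some $R(x,w)$. In constant nonzero curvature with $d\geq2$, this holds unless $F$ is a multiple of the identity.

The negative statements need no eigenvalue assumption. For $\alpha>1/2$, Draca et al. (2026, Appendix B) derive the eigenvalue bounds in $\mathcal E$ from their hypotheses. For smaller $\alpha$, we now show that $\mathcal E$ occurs at some minimiser.

**Assumption 4.3.** The objective has compact sublevel sets and only nondegenerate critical points. Its gradient is bounded away from zero outside a compact set. Uniformly in $(\theta,v)$, we have $\mathcal L(\mathcal R_\theta v)=\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),v\rangle+O(|v|^2)$. The functions $M_p$ and $\|I_F^{-1}\|$ are bounded.

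On a compact manifold, this only asks that $\mathcal L$ be a Morse function.

**Theorem 4.4.** *Let Assumption 4.3 hold, let $U$ be isometric, and let $0<\alpha\le1/2$. Almost surely, $\theta_n$ converges to a local minimiser and $\mathbf H_n^{\pm1}$ are bounded.*

**Remark 4.5.** One extra stored point removes both thresholds, following the trivialisation idea of Lezcano-Casado (2020). Keep an anchor $a$, initially $\theta_1$. If $d(a,\theta_{n+1})<\min(1,\mathrm{inj}(a))$, use $U_n=\Gamma_{a,\theta_{n+1}}\Gamma_{\theta_n,a}$. Otherwise use any isometry and reset $a=\theta_{n+1}$. On $\{\theta_n\to\theta^*\}$ there are finitely many resets, so the composite transport converges. Lemma B.1 then gives $\mathbf H_n\to F$ almost surely on this event, for any step sizes.

## 5 Example: Negative Curvature

Under the conditions of Theorem 4.4, an inconsistent estimate does not prevent convergence of the iterates. A non-isometric transport can prevent it.

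**Theorem 5.1.** *Let $\mathcal M$ be a Hadamard manifold with negative definite Ricci tensor. Take $\mathcal R=\exp$ and $\mathcal T=D\exp$. If $0\le\alpha<1/2$, then $(\theta_n)$ is almost surely unbounded.*

*If $\alpha=1/2$, then for each compact $\mathcal X$ there is $c_*$ such that, for $c_0>c_*$, the iterates almost surely lie outside $\mathcal X$ infinitely often.*

For example, take $\mathcal L(\theta)=(1+d(\theta,\theta^*)^2)^{1/2}$ on hyperbolic space, with noise as in Assumption 4.3 and $0<\alpha<1/2$. With parallel transport the iterates converge to $\theta^*$ almost surely. With $D\exp$, which agrees with parallel transport to first order, they are almost surely unbounded.

## 6 Example: The Sphere

Let $\mathcal M=S^d\subset\mathbb R^{d+1}$ and
$$
\mathcal R_\theta(v)=\frac{\theta+v}{|\theta+v|},\qquad U_{\theta,\theta'}z=\langle\theta,\theta'\rangle^m\big(z-\langle z,\theta'\rangle\theta'\big),\qquad m\in\{0,1\}.
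$$
The case $m=0$ is projection transport. The case $m=1$ is $\mathcal T=D\mathcal R$, the choice analysed by Draca et al. (2026). Consecutive iterates always satisfy $\langle\theta,\theta'\rangle>0$, so $U_n$ is invertible.

**Theorem 6.1.** *Let $\mathcal L$ be a Morse function and $0\le\alpha\le1/2$. From every initial condition, almost surely, $\theta_n$ converges to a local minimiser $\theta^*$, and $d(\theta_n,\theta^*)=O(n^{-1/4+\epsilon})$ for all $\epsilon>0$. With $A,C,F$ evaluated at $\theta^*$, the following also hold almost surely.*

1. *If $\alpha<1/2$, then*
$$
\sqrt n\,\tau_n\mathbf H_n^{-1}\longrightarrow\sqrt{\frac{3-2\alpha}{2(1+md)}}\;S^{-1},
$$
*where $S$ is the unique positive definite solution of $S=A\Sigma(S)+\Sigma(S)A$. If $A$ and $C$ commute, then $S=C^{1/2}$.*

2. *If $\alpha=1/2$ and $m=0$, then $\mathbf H_n$ converges to the unique positive definite solution of*
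$$
H=F+c_0^2\big(A\Sigma(H)+\Sigma(H)A\big).
$$
*If $A=C=F$, then $H=\frac12\big(F+(F^2+4c_0^2F)^{1/2}\big)$.*

Full-matrix AdaGrad (Duchi et al., 2011) has gain $\eta(\sum_{k\le n}g_kg_k^\top)^{-1/2}\approx\eta(nC)^{-1/2}$. In the commuting case, part 1 gives exactly this gain with $\eta^2=(3-2\alpha)/(2+2md)$. Neither $F$ nor $c_0$ appears. The algorithm never forms $g_kg_k^\top$: it learns $C$ from the shrinkage caused by each projection. Part 2 interpolates between natural gradient descent, as $c_0\to0$, and AdaGrad, as $c_0\to\infty$.

## 7 Conclusion

Transports that agree to first order can lead to different asymptotic algorithms. The tensor $\mathcal K$ records the difference and yields the two thresholds for consistency. Below $\alpha=1/2$, the transport can also change the effective step size or destroy convergence.

Our results are asymptotic, and they assume smooth coefficients and nondegenerate noise with all moments. We have not identified the limit of the estimate under parallel transport below its threshold. It also remains open whether Theorem 6.1 has an analogue on Stiefel and Grassmann manifolds.

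# Supplementary Material

Appendix A proves the averaging lemma, and Appendix B treats global convergence. Appendices C–F prove the remaining statements. The letter $c$ denotes a positive constant that may change between lines.

## A Helpful Results

### A.1 Localisation

Write $\mathbf Z_n=(\gamma_n/\tau_n)\mathbf H_n$, so that $Q_n=\gamma_n\mathbf Z_n^{-1}$. We use two scalings: $\gamma_n=\tau_n$ with $0<\alpha<1$, and $\gamma_n=n^{-1/2}$ with $0\le\alpha\le1/2$. In both cases,
$$
\mathbf Z_{n+1}=\lambda_nU_n^{-*}\mathbf Z_nU_n^{-1}+\mu_n\phi_{n+1}\phi_{n+1}^*,\tag{A.1}
$$
where
$$
\lambda_n=\frac{n\tau_n\gamma_{n+1}}{(n+1)\tau_{n+1}\gamma_n}=1+O(1/n),\qquad \mu_n=\frac{\gamma_{n+1}}{(n+1)\tau_{n+1}}=O(1/n).
$$

Let $\theta^*$ be a nondegenerate critical point with Hessian $A$. Let $x_n$ be the normal coordinates of $\theta_n$, and put $E=U_{\theta^*,\theta_n}$. Set $w_n=E^{-1}v_n$ and $Z_n=E^*\mathbf Z_nE$, and keep the symbols $g_n,\phi_n$ for $E^*g_n,E^*\phi_n$. In this frame the mean gradient is a smooth function $b(x)=Ax+O(|x|^2)$, and the second moments are smooth functions $C(x)$ and $F(x)$. The iteration becomes
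$$
w_n=-\gamma_nZ_n^{-1}g_n,\qquad x_{n+1}=x_n+\psi(x_n,w_n),\qquad Z_{n+1}=\lambda_n(Z_n+f_n)+\mu_n\phi_{n+1}\phi_{n+1}^\top,
$$
with $f_n=f(x_n,w_n,Z_n)$. The maps $\psi$ and $f$ are smooth, and by (3.1),
$$
\begin{aligned}
\psi(x,w)&=w+O\big(|w|(|x|+|w|)\big),\\
f(x,w,Z)&=-Z\mathcal K(x,w)-\mathcal K(x,w)^\top Z+O\big(|x||w|(|x|+|w|)\big).
\end{aligned}\tag{A.2}
$$
Fix a small $r_0$. Multiply $\psi$ and $f$ by a smooth cutoff in $w$ that equals one for $|w|\le r_0$ and vanishes for $|w|\geq 2r_0$. Then (A.2) holds for all $w$.

Fix $\Lambda>1$, then a small $r\le r_0$, and a large $N$. Let $T$ be the first $n\ge N$ at which one of the following occurs:

- $d(\theta_n,\theta^*)>r$;
- $Z_n$ has an eigenvalue outside $[\Lambda^{-1},\Lambda]$;
- $n>N$ and $|w_{n-1}|>r_0$.

In the last case, define $x_T$ and $Z_T$ using the cut-off maps and $\phi_T=0$.

On the event that $\theta_n\to\theta^*$ and $\mathbf Z_n^{\pm1}$ are bounded, the moment bounds and Borel–Cantelli give $w_n\to0$. This event is therefore almost surely covered by countably many events $\{T=\infty\}$, and it suffices to argue on one of them.

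Write $X_n=O_*(a_n)$ if $\|X_n\mathbf 1_{n<T}\|_{L^p}=O(a_n)$ for every $p$. Such bounds multiply and are preserved by $\mathbb E_n$. By Borel–Cantelli, they imply $X_n=O(n^\epsilon a_n)$ almost surely on $\{T=\infty\}$. By Burkholder's inequality, a stopped sum of martingale differences of size $O_*(a_k)$ has every $L^p$ norm $O((\sum a_k^2)^{1/2})$.

Suppose $\Phi(x,w)$ has bounded derivatives and $\Phi(x,0)=0$. For $N\le n<T$, Taylor's formula gives
$$
\mathbb E_n\Phi(x_n,w_n)=-\gamma_n\,\partial_w\Phi(x_n,0)Z_n^{-1}b(x_n)+\tfrac12\gamma_n^2\,\partial_w^2\Phi(x_n,0)\big[Z_n^{-1}C(x_n)Z_n^{-1}\big]+O(\gamma_n^3).\tag{A.3}
$$
In particular,
$$
\mathbb E_n[x_{n+1}-x_n]=-\gamma_nZ_n^{-1}Ax_n+O(\gamma_n|x_n|^2+\gamma_n^2).\tag{A.4}
$$
Put $V_n=x_n^\top Ax_n$. Since $AZ_n^{-1}A\succeq cI$, for small $r$ we obtain
$$
\mathbb E_n[V_{n+1}-V_n]\le-c\gamma_n|x_n|^2+O(\gamma_n^2).\tag{A.5}
$$

**Lemma A.1.** *If $A\succ0$, then $x_n=O_*(\gamma_n^{1/2})$.*

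*Proof.* We have $V_n\asymp|x_n|^2$ and $\mathbb E_n|V_{n+1}-V_n|^j\lesssim\gamma_n^jV_n^{j/2}+\gamma_n^{2j}$. Expand $V_{n+1}^p$ binomially around $V_n$, for an integer $p$, and use (A.5) for the linear term. The terms of order $j\ge2$ are bounded by multiples of $\gamma_n(\gamma_n^{j/2}V_n^{p-j/2}+\gamma_n^jV_n^{p-j})$. Young's inequality gives
$$
\mathbb E_nV_{n+1}^p\le(1-c\gamma_n)V_n^p+O(\gamma_n^{p+1})\qquad\text{on }\{n<T\}.
$$
Since $\gamma_{n+1}/\gamma_n=1-o(\gamma_n)$, induction gives $\mathbb E[V_n^p\mathbf 1_{n<T}]=O(\gamma_n^p)$. ∎

### A.2 Averaging the transport

**Lemma A.2.** *If $A\succ0$, there are $\mathcal F_n$-measurable matrices $\chi_n=O_*(\gamma_n)$ such that, for $N\le n<T$,*
$$
f_n=\gamma_n^2\mathcal D(Z_n)+\chi_n-\chi_{n+1}+\xi_n+O_*(\gamma_n^3+\gamma_n/n).\tag{A.6}
$$
*Here $\mathbb E_n\xi_n=0$ and $\xi_n=\mathcal N_{Z_n}(x_n,w_n)+O_*(\gamma_n^2)$. The map $\mathcal N_Z$ is bilinear, depends smoothly on $Z$, and satisfies*
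$$
\mathcal N_Z(x,w)-\mathcal N_Z(w,x)=Z\Omega(x,w)+\Omega(x,w)^\top Z.\tag{A.7}
$$
*In particular, $\xi_n=O_*(\gamma_n^{3/2})$.*

*Proof.* Drop the index $n$. Let $\mathcal P_j$ be the homogeneous polynomials of degree $j$ in $x$ with symmetric matrix coefficients that depend smoothly on $Z$. For $h\in\mathcal P_2$, define $h[\cdot]$ on symmetric matrices by $h[xx^\top]=h(x)$.

Put $\mathcal Bh(x)=Dh(x)[Z^{-1}Ax]$. For fixed $Z$, the eigenvalues of $\mathcal B$ in degree $j$ are sums of $j$ eigenvalues of $Z^{-1}A$. They are positive, so $\mathcal B$ is invertible on $\mathcal P_j$ for $j\ge1$.

*Step 1: frozen $Z$.* Write $\delta h=h(x_{n+1};Z_n)-h(x_n;Z_n)$, and let $\equiv$ mean equality up to $O_*(\gamma^3)$. By Lemma A.1, $\gamma|x|^4\equiv\gamma^2|x|^2\equiv0$. Apply (A.3) and expand in $x$. For $h_j\in\mathcal P_j$, this gives
$$
\begin{aligned}
\mathbb E_nf_n&\equiv\gamma p_2+\gamma\mathcal P_3+\gamma^2\mathcal P_1,\\
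\mathbb E_n\delta h_2&\equiv-\gamma\mathcal Bh_2+\gamma^2h_2[Z^{-1}CZ^{-1}]+\gamma\mathcal P_3+\gamma^2\mathcal P_1,\\
\mathbb E_n\delta h_3&\equiv-\gamma\mathcal Bh_3+\gamma^2\mathcal P_1,\\
\gamma\,\mathbb E_n\delta h_1&\equiv-\gamma^2\mathcal Bh_1.
\end{aligned}
$$
Each $\mathcal P_j$ stands for an element of that space which does not depend on $\gamma$, and
$$
p_2(x)=Z\mathcal K(x,Z^{-1}Ax)+\mathcal K(x,Z^{-1}Ax)^\top Z.
$$
The first line has no constant term of order $\gamma^2$, because $f(0,w,Z)=0$.

Choose $h_2=\mathcal B^{-1}p_2$. Then choose $h_3$ to cancel the cubic terms, and finally $h_1$ to cancel the linear terms. By (3.2), the one remaining coefficient is
$$
h_2[Z^{-1}CZ^{-1}]=h_2[Z^{-1}A\Sigma+\Sigma AZ^{-1}]=(\mathcal Bh_2)[\Sigma]=p_2[\Sigma]=\mathcal D(Z).
$$
Thus $\chi=h_2+h_3+\gamma h_1$ satisfies $\mathbb E_n[f_n+\delta\chi]\equiv\gamma^2\mathcal D(Z)$.

*Step 2: feedback.* Cut off the coefficients of $\chi$ smoothly outside $\{\Lambda^{-1}I\preceq Z\preceq\Lambda I\}$. Let $\chi_n$ be the value of $\chi$ at $(x_n,Z_n,\gamma_n)$. We have
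$$
Z_{n+1}-Z_n=f_n+O_*(1/n),\qquad f_n=O_*(\gamma^{3/2}),\qquad \mathbb E_nf_n=O_*(\gamma^2).
$$
Also $\partial_Z\chi=O_*(\gamma)$, and it changes by $O_*(\gamma^{3/2})$ when $x_n$ is replaced by $x_{n+1}$. Hence
$$
\chi_{n+1}-\chi_n=\delta\chi+\partial_Z\chi(x_n;Z_n)[f_n]+O_*(\gamma^3+\gamma/n).
$$
The middle term is $O_*(\gamma^{5/2})$, and its conditional mean is $O_*(\gamma^3)$. Taking $\xi_n$ to be $f_n+\chi_{n+1}-\chi_n$ minus its conditional mean proves (A.6).

*Step 3: the noise.* The only terms of $\xi_n$ that are not $O_*(\gamma^2)$ form
$$
\mathcal N_Z(x,w)=-Z\mathcal K(x,w)-\mathcal K(x,w)^\top Z+Dh_2(x)[w].
$$
The last term is symmetric in $(x,w)$, which gives (A.7). ∎

## B Eigenvalue Bounds and Proof of Theorem 4.4

**Lemma B.1.** *Let the $U_n$ be $\mathcal G_n$-measurable isometries, and put $O_n=U_{n-1}\cdots U_1$. Almost surely on $\{\sup_nM_4(\theta_n)<\infty\}$,*
$$
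O_n^*\mathbf H_nO_n-\frac1n\sum_{k\le n}O_k^*I_F(\theta_k)O_k\to0 .
$$

*Proof.* By (2.1), $nO_n^*\mathbf H_nO_n=\mathbf H_1+\sum_{k=2}^nO_k^*\phi_k\phi_k^*O_k$. Since $O_k$ is $\mathcal G_{k-1}$-measurable, the martingale strong law applies. ∎

Theorem 4.4 follows from this lemma and the next, which adapts standard arguments (Benaïm, 1999; Pemantle, 1990).

**Lemma B.2.** *Let Assumption 4.3 hold and let $\sum\gamma_n^2=\infty$. Almost surely on the event that $\mathbf Z_n^{\pm1}$ are bounded, $\theta_n$ converges to a local minimiser.*

*Proof.* By stopping, we may assume a deterministic bound on $\mathbf Z_n^{\pm1}$.

*Convergence.* Let the window $I_n$ be the shortest integer interval starting at $n$ on which the $\gamma_k$ sum to at least one. For $h=\mathcal L$, write
$$
h(\theta_{k+1})-h(\theta_k)=-\gamma_k\langle\nabla h,\mathbf Z_k^{-1}\nabla\mathcal L\rangle+\zeta_k.\tag{B.1}
$$
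The error $\zeta_k$ is a martingale difference of size $\gamma_k$ plus $O(\gamma_k^2|g_k|^2)$. Its largest partial sum over $I_n$ has every $L^p$ norm $O(\gamma_n^{1/2})$, and so tends to zero almost surely.

Consequently $\mathcal L$ rises by at most $o(1)$ over any initial part of $I_n$. Let $J$ be a closed interval or half-line containing no critical value. Over a late window spent in $\mathcal L^{-1}(J)$, the objective falls by a fixed amount. So $\mathcal L(\theta_n)$ does not tend to infinity, and it upcrosses each such interval finitely often. There are finitely many critical values, so $\mathcal L(\theta_n)$ converges.

It follows that the iterates are bounded and that $\sum_{k\in I_n}\gamma_k|\nabla\mathcal L(\theta_k)|^2\to0$. Apply (B.1) to $h=|\nabla\mathcal L|^2$, cut off outside a large sublevel set. Since $|\nabla h|\lesssim|\nabla\mathcal L|$ on that set, $h(\theta_k)$ varies by $o(1)$ over $I_n$. Hence $h(\theta_n)\to0$. As $v_n\to0$, the iterates converge to one of the finitely many critical points.

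*Exclusion of saddles.* Localise as in A.1 at a critical point where $A$ has a negative eigenvalue. Let $\Pi$ be the projector onto the negative eigenspace of $Z^{-1/2}AZ^{-1/2}$, and put $P(Z)=Z^{1/2}\Pi Z^{1/2}$. This matrix is smooth in $Z$, nonzero and positive semidefinite, and $x^\top P(Z)Z^{-1}Ax\le0$. Cut it off in $Z$ as before, and set $Y_n=x_n^\top P(Z_n)x_n$. By (A.2)–(A.4), for $N\leq n<T$,
$$
\mathbb E_n[Y_{n+1}-Y_n]\ge c\gamma_n^2-O\big(\gamma_n|x_n|^3+\gamma_n^2|x_n|+\gamma_n^3+|x_n|^2/n\big).
$$
Choose $\epsilon$ small, then $r$ small and $N$ large. By (A.5), the increments of $Y_n-\epsilon V_n$ have conditional mean at least $c\gamma_n^2/2$ before $T$. The stopped process is bounded and $\sum\gamma_n^2=\infty$, so $\mathbb P(T=\infty)=0$. ∎

## C Proof of Proposition 3.1

*The table.* The transport defines a connection by $\nabla^U_wX=\frac d{dt}\big|_{t=0}U_{\theta,\sigma(t)}^{-1}X(\sigma(t))$, where $\sigma(0)=\theta$ and $\dot\sigma(0)=w$. By (3.1), its connection form in the frame $U_{\theta^*,\cdot}$ is $\omega_x(w)=-\mathcal K(x,w)+O(|x|^2|w|)$. Its curvature at $\theta^*$ is therefore $d\omega=\Omega$.

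For parallel transport, $\Omega=R$. Taking $w=-x$ in (3.1) gives $\mathcal K(x,x)=0$, so $\mathcal K=-R/2$.

For $D\exp$, the Jacobi equation gives $U=\Gamma(I-J(v)+O(|v|^3))$, where $v=\exp_\theta^{-1}\theta'$ and $J(v)=\frac16R(\cdot,v)v$. This adds $J(x+w)-J(x)-J(w)$ to $\mathcal K$.

For projection, let $\Pi_\theta$ be the tangent projector and $z\in T_{\theta^*}\mathcal M$. Then
$$
\Pi_{\theta'}\Pi_\theta z-\Pi_{\theta'}z=(\Pi_{\theta'}-\Pi_\theta)(\Pi_\theta-\Pi_{\theta^*})z,
$$
whose leading term is $\mathrm{II}_w^*\mathrm{II}_xz$.

*Part 1.* The matrix $\mathcal D(F)$ is rational in $(A,C,F)$, so it suffices to show that it is not identically zero. Suppose it is, and fix $F$. Every symmetric pair $(A,\Sigma)$ near $(F,F^{-1})$ solves (3.2) with $Z=F$ for some $C\succ0$. By bilinearity, $F\mathcal K[\Sigma AF^{-1}]$ is skew for all symmetric $\Sigma$ and $A$. Products of two symmetric matrices span all matrices, so $F\mathcal K[M]$ is skew for all $M$ and all $F\succ0$. Hence $\mathcal K[M]$ is skew and commutes with every symmetric matrix. This forces $\mathcal K=0$.

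*Part 2.* If $\mathcal K$ vanishes everywhere, then $\nabla^U$ is flat, and it provides a global frame on the universal cover. The set where $\mathcal K\neq0$ is open by continuity.

*Part 3.* In both cases $\operatorname{tr}\mathcal K(x,w)=x^\top\Theta w$ with $\Theta$ symmetric, semidefinite and nonzero. The forms are $\frac13\mathrm{Ric}(x,w)$ and $\operatorname{tr}(\mathrm{II}_w^*\mathrm{II}_x)$ respectively. By (3.2),
$$
\operatorname{tr}(F^{-1}\mathcal D(F))=\operatorname{tr}(\Theta F^{-1}CF^{-1})\ne0.
$$

*Part 4.* If $C=\rho A$, then $\Sigma(Z)=\frac\rho2Z^{-1}$. The matrix $M$ in (3.3) is then symmetric, so $\mathcal K[M]=0$. ∎

## D Proofs of Theorems 4.1 and 4.2

Take $\gamma_n=\tau_n$, so that $Z_n=H_n$, and work on $\{T=\infty\}$. Sums start at $N$.

### D.1 An expansion for every $\alpha\in(0,1)$

We claim that almost surely, for every $\epsilon>0$,
$$
Z_n-F=\frac1n\sum_{k<n}k\tau_k^2\,\mathcal D(Z_k)+O\Big(n^\epsilon\big(n^{-1/2}+n^{(1-3\alpha)/2}+n^{1-3\alpha}\big)\Big).\tag{D.1}
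$$
Sum the identity $(k+1)Z_{k+1}-kZ_k=kf_k+\phi_{k+1}\phi_{k+1}^\top$, insert (A.6), and divide by $n$. Up to factors $n^\epsilon$, the errors are as follows.

- The martingale $\sum k\xi_k$ contributes $n^{(1-3\alpha)/2}$.
- The terms $k(\chi_k-\chi_{k+1})$ contribute $n^{-\alpha}$, by summation by parts.
- The remainder in (A.6) contributes $n^{1-3\alpha}+n^{-\alpha}$.
- The martingale $\sum(\phi_k\phi_k^\top-F(x_k))$ contributes $n^{-1/2}$.

Note that $n^{-\alpha}\le n^{(1-3\alpha)/2}$.

It remains to average $F(x_k)-F=DF(0)[x_k]+O_*(\tau_k)$. Put $y_k=Z_kx_k/\tau_k$. By (A.4), $y_{k+1}-y_k+Ax_k$ is the sum of a martingale difference of size $O_*(1)$ and a term $O_*(\tau_k+\tau_k^{-1/2}/k)$. Since $y_n=O_*(n^{\alpha/2})$, summing gives $n^{-1}\sum_{k<n}x_k=O(n^\epsilon(n^{-1/2}+n^{-\alpha}))$. This proves (D.1).

### D.2 Theorem 4.1 and part 2 of Theorem 4.2

If $Z_n\to F$, the first term of (D.1) equals $\big(\frac{c_0^2}{2-2\alpha}\mathcal D(F)+o(1)\big)n^{1-2\alpha}$. For small $\epsilon$, the last two error terms are $o(n^{1-2\alpha})$.

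For $\alpha\le1/2$, the first error term is also $o(n^{1-2\alpha})$. If $\mathcal D(F)\ne0$, the right side of (D.1) then cannot tend to zero, a contradiction. For $\alpha>1/2$, boundedness of $\mathcal D(Z_k)$ and (D.1) give $Z_n\to F$, and the stated expansion follows. This proves Theorem 4.1.

Under the hypotheses of Theorem 4.2, $\mathcal D$ vanishes identically. Part 2 is then immediate from (D.1).

### D.3 Part 1 of Theorem 4.2

For $\alpha\le1/3$ we have $1/k=O(\tau_k^3)$. Since $\mathcal D=0$, Lemma A.2 gives
$$
(Z_{k+1}+\chi_{k+1})-(Z_k+\chi_k)=\xi_k+O_*(\tau_k^3).\tag{D.2}
$$
Suppose that $B=\mathcal E_F\cap\{T=\infty\}$ has probability $\pi>0$. Choose $B_n\in\mathcal F_n$ with $B_n\subseteq\{n<T\}$ and $\mathbb P(B\triangle B_n)\to0$.

By (A.7), $\mathcal N_F\neq0$. So some entry of it, selected by a linear functional $\ell$, has the form $\ell\mathcal N_F(x,w)=w^\top Wx$ with $W\ne0$. Let $a^\top$ be a nonzero row of $W$.

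Fix $\delta\in(0,1)$ and put $L=\lfloor\delta\tau_n^{-3}\rfloor=O(n)$. Sums below run over $n\le k<n+L$, where $\tau_k\asymp\tau_n$. Constants do not depend on $\delta$. Write
$$
\mathbb E'X_k=\mathbb E[X_k\mathbf 1_{B_n}\mathbf 1_{k<T}],\qquad Y_n=\sum_k\ell\xi_k\,\mathbf 1_{k<T}.
$$

*Lower bound.* Put $z_k=a^\top x_k$. By (A.3),
$$
\mathbb E_k[z_{k+1}^2-z_k^2]\ge c\tau_k^2-O(\tau_k|z_k||x_k|)-O_*(\tau_k^{5/2}).
$$
Apply $\mathbb E'$ and sum. The left side telescopes to $O(1)$, while $L\tau_n^2\to\infty$. By Cauchy–Schwarz and Lemma A.1, for large $n$,
$$
\pi L\tau_n^2\lesssim\tau_n\Big(\sum_k\mathbb E'z_k^2\Big)^{1/2}(L\tau_n)^{1/2},\qquad\text{so}\qquad\sum_k\mathbb E'z_k^2\gtrsim\pi^2L\tau_n .
$$
Next, $\mathbb E_k(w_k^\top Wx_k)^2\ge c\tau_k^2z_k^2$, and
$$
\ell\xi_k=w_k^\top Wx_k+O(\|Z_k-F\||x_k||w_k|)+O_*(\tau_k^2).
$$
The variable $\sup_{k\ge n}\|Z_k-F\|\mathbf 1_{B_n}\mathbf 1_{k<T}$ is bounded and tends to zero in probability. By Cauchy–Schwarz, the squares of the two error terms therefore have $\mathbb E'$-mean $o(\tau_n^3)$, uniformly in $k$. Orthogonality of martingale differences yields
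$$
\liminf_n\mathbb E[Y_n^2\mathbf 1_{B_n}]\ge c\pi^2\delta.\tag{D.3}
$$

*Upper bound.* The sequence $Y_n$ is bounded in $L^4$, so $B_n$ may be replaced by $B$ in (D.3). On $B$, (D.2) writes $Y_n$ as $\ell(Z_{n+L}-Z_n+\chi_{n+L}-\chi_n)$ plus $L$ terms of size $O_*(\tau_n^3)$. The first part tends to zero in $L^2(B)$, and the second has $L^2$ norm $O(\delta)$. Hence
$$
\limsup_n\mathbb E[Y_n^2\mathbf 1_B]=O(\delta^2).
$$
For small $\delta$ this contradicts (D.3). ∎

## E Proof of Theorem 5.1

Fix a compact $\mathcal X$ and an integer $N$. It suffices to show that $B=\{\theta_n\in\mathcal X\text{ for all }n\ge N\}$ is null. We prove that, on $B$, the gain is bounded while its determinant diverges.

*Claim: the gain is bounded on $B$.* Let $e_n$ be a unit top eigenvector of $Q_n$. By the Paley–Zygmund inequality, there is $\delta=\delta(\mathcal X)>0$ such that $\eta_n=\mathbf 1\{|\langle e_n,g_n\rangle|\ge\delta\}$ satisfies $\mathbb E_n\eta_n\ge\delta$ when $\theta_n\in\mathcal X$. On a Hadamard manifold,
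$$
d(\theta_n,\theta_{n+1})=|v_n|\ge\delta\eta_n\|Q_n\|.
$$
Lévy's conditional Borel–Cantelli lemma then gives $\|Q_n\|\le\operatorname{diam}(\mathcal X)/\delta$ eventually, almost surely on $B$.

*Claim: the determinant diverges on $B$.* For a unit vector $u$, the function $j(t)=\log|\det D\exp_\theta(tu)|$ is nondecreasing, by Hessian comparison. It equals $-\frac16\mathrm{Ric}(u,u)t^2+O(t^3)$. By compactness, on $B$ we have $\log|\det U_n|\ge c|v_n|^2$ and $\|U_n\|=O(1)$.

Put $\rho_n=(n+1)\tau_{n+1}/(n\tau_n)$. Then (2.1) reads
$$
Q_{n+1}^{-1}=\rho_n^{-1}\Big((U_nQ_nU_n^*)^{-1}+\frac{\phi_{n+1}\phi_{n+1}^*}{n\tau_n}\Big).\tag{E.1}
$$
Use the matrix determinant lemma, then $\log(1+y)\le y$, then Young's inequality. With constants depending only on $\mathcal X$ and the model,
$$
\begin{aligned}
\log\frac{\det Q_{n+1}}{\det Q_n}&\ge d\log\rho_n+c\eta_n\|Q_n\|^2-c'\frac{\|Q_n\||\phi_{n+1}|^2}{n\tau_n}\\
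&\ge d\log\rho_n+c\Big(\eta_n-\frac\delta2\Big)\|Q_n\|^2-c''\frac{|\phi_{n+1}|^4}{(n\tau_n)^2}.
\end{aligned}
$$
We sum the three terms separately.

The first sums to $d(1-\alpha)\log n+O(1)$.

For the second, the bracket of the local martingale $\sum(\eta_k-\mathbb E_k\eta_k)\|Q_k\|^2$ is $O(\sum\|Q_k\|^2)$ on $B$. So it either converges or is $o(\sum\|Q_k\|^2)$. The partial sums of the second term are thus bounded below.

The third is summable if $\alpha<1/2$. If $\alpha=1/2$, the martingale convergence theorem bounds the absolute value of its partial sums by $(c''c_0^{-2}\sup_{\mathcal X}M_4+o(1))\log n$.

So $\det Q_n\to\infty$ almost surely on $B$ if $\alpha<1/2$, or if $\alpha=1/2$ and $c_0$ is large. This contradicts the first claim. ∎

## F Proof of Theorem 6.1

Take $\gamma_n=n^{-1/2}$, and put $\beta=3/2-\alpha$ and $\nu=1+md$. In (A.1) we have $\lambda_n=1-\beta/n+O(n^{-2})$ and $n\mu_n\to\kappa$. Here $\kappa=0$ if $\alpha<1/2$, and $\kappa=1/c_0$ if $\alpha=1/2$. Direct calculation gives
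$$
U_n^*U_n=(1+|v_n|^2)^{-m}(I+v_nv_n^*)^{-1}.\tag{F.1}
$$

### F.1 Claim: $\mathbf Z_n^{-1}$ is bounded almost surely

Let $q_n=\operatorname{tr}Q_n$. The identity (E.1) holds on any manifold, and $\rho_n\le1+1/n$. With (F.1), this gives
$$
q_{n+1}\le\Big(1+\frac1n\Big)\Big(q_n-\frac{g_n^*Q_n^3g_n}{1+|Q_ng_n|^2}\Big).
$$
Let $e_n$ be a unit top eigenvector of $Q_n$, and put
$$
\eta_n=\frac{\langle e_n,g_n\rangle^2\,\mathbf 1_{|g_n|\le G}}{d^3G^2}\in[0,1].
$$
For a large constant $G\ge1$, Assumption 2.1 and compactness give $\mathbb E_n\eta_n\ge c$. The subtracted fraction is at least $\eta_nq_n^3/(1+q_n^2)$. Hence $t_n=(n/q_n)^2$ satisfies
$$
t_{n+1}\ge t_n\Big(1+\frac{2\eta_nn^2}{n^2+t_n}\Big)\ge t_n+\eta_n\min(t_n,n^2).
$$
By the martingale strong law, $\sum_{n\le k<2n}\eta_k\ge cn$ for large $n$. If $t_{2n}<n^2$, then $t_{k+1}\ge2^{\eta_k}t_k$ for $n\le k<2n$. This gives $t_{2n}\ge2^{cn}t_1$, which is impossible for large $n$. So $t_{2n}\ge n^2$ eventually, and then $t_{4n}\ge cn^3$. As $t_n$ is nondecreasing, $q_n=O(n^{-1/2})$.

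### F.2 Claim: $\mathbf Z_n$ is bounded almost surely

Here $\|\cdot\|$ is the Hilbert–Schmidt norm, and constants may be random. The operator $\hat Z=U_n^{-*}\mathbf Z_nU_n^{-1}$ is similar to $(1+|v_n|^2)^m\mathbf Z_n(I+v_nv_n^*)$. Therefore
$$
\begin{aligned}
\|\hat Z\|^2&=(1+|v_n|^2)^{2m}\big(\|\mathbf Z_n\|^2+2|\mathbf Z_nv_n|^2+(v_n^*\mathbf Z_nv_n)^2\big),\\
\det\hat Z&=(1+|v_n|^2)^\nu\det\mathbf Z_n .
\end{aligned}
$$
The powers of $1+|v_n|^2$ cancel in $\Psi(Z)=\|Z\|(\det Z)^{-m/\nu}$, which is homogeneous of degree $1/\nu$.

We have $|\mathbf Z_nv_n|^2=|g_n|^2/n$, and $|v_n|\le1$ eventually by F.1. Adding $\mu_n\phi_{n+1}\phi_{n+1}^*$ does not decrease the determinant. So $\Psi_n=\Psi(\mathbf Z_n)$ eventually satisfies
$$
\Psi_{n+1}\le\lambda_n^{1/\nu}\,\Psi_n\Big(1+\frac{2|g_n|^2}{n\|\mathbf Z_n\|^2}\Big)\Big(1+\frac{\mu_n|\phi_{n+1}|^2}{\lambda_n\|\mathbf Z_n\|}\Big).
$$
By F.1, $\|\mathbf Z_n\|\gtrsim1$ and $\Psi_n\lesssim\|\mathbf Z_n\|$. Put $b=\beta/(2\nu)\in(0,1)$ and $\zeta_n=(1+|g_n|^2)(1+|\phi_{n+1}|^2)$. Then
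$$
\Psi_{n+1}\le(1-b/n)\Psi_n+O(\zeta_n/n),\qquad\text{so}\qquad\Psi_n\lesssim n^{-b}\Big(1+\sum_{k\le n}k^{b-1}\zeta_k\Big).
$$
The averages of $\zeta_k$ are almost surely bounded, so $\Psi_n=O(1)$. Finally, $\det Z\le\|Z\|^d$ gives $\|\mathbf Z_n\|\le\Psi_n^\nu$.

Lemma B.2 now gives convergence to a local minimiser, and Lemma A.1 gives the rate.

### F.3 The limiting equation

Localise at one of the finitely many minimisers. Projection contributes $wx^\top$ to $\mathcal K(x,w)$, and the factor $\langle\theta,\theta'\rangle^m$ contributes $m\langle x,w\rangle I$. Write $\mathcal AX=AX+XA$ and $\vartheta(Z)=\operatorname{tr}(Z^{-1}CZ^{-1})$. By (3.2) and (3.3),
$$
\mathcal D(Z)=\mathcal A\Sigma(Z)+m\vartheta(Z)Z,\qquad\operatorname{tr}\big(Z^{-1}\mathcal A\Sigma(Z)\big)=\vartheta(Z).\tag{F.2}
$$
By Lemma A.2, on $\{T=\infty\}$ the increment of $Z_n+\chi_n$ equals
$$
\frac1n\big(\mathcal D(Z_n)-\beta Z_n+\kappa F+o(1)\big)+\xi_n+\mu_n\big(\phi_{n+1}\phi_{n+1}^\top-F(x_{n+1})\big)+O_*(n^{-3/2}).
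$$
The two martingale terms have sizes $O_*(n^{-3/4})$ and $O_*(n^{-1})$. So the last three terms form an almost surely convergent series, and $\chi_n\to0$.

Interpolate $Z_n$ on the time scale $\log n$, and apply the Arzelà–Ascoli theorem to its translates, as in Benaïm (1999). Every limit point of $Z_n$ then lies on a solution of
$$
\dot Z=\mathcal A\Sigma(Z)+\big(m\vartheta(Z)-\beta\big)Z+\kappa F\tag{F.3}
$$
that is defined for all $t\in\mathbb R$ and has spectrum in $[\Lambda^{-1},\Lambda]$. Call such a solution *complete*. It remains to identify the complete solutions.

### F.4 Claim: $\Sigma$ is monotone

We show that, for all $Z,Z'\succ0$,
$$
\operatorname{tr}\big((Z-Z')(\Sigma(Z)-\Sigma(Z'))\big)\le0.\tag{F.4}
$$
Replacing $(\Sigma,Z,C)$ by $(A^{1/2}\Sigma A^{1/2},A^{-1/2}ZA^{-1/2},A^{-1/2}CA^{-1/2})$ preserves this trace. It reduces (3.2) to $\Sigma Z+Z\Sigma=C$.

Differentiate in a symmetric direction $\dot Z$, and write $\dot Z=ZX+XZ$ with $X$ symmetric. Since $\dot\Sigma Z+Z\dot\Sigma=-(\Sigma\dot Z+\dot Z\Sigma)$,
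$$
\operatorname{tr}(\dot\Sigma\dot Z)=-\operatorname{tr}\big(X(\Sigma\dot Z+\dot Z\Sigma)\big)=-\operatorname{tr}(CX^2)-2\operatorname{tr}(X\Sigma XZ)\le0.
$$
Integrating along the segment from $Z'$ to $Z$ proves (F.4).

Below we use the norm $|X|_{\mathcal A}^2=\operatorname{tr}(X\mathcal A^{-1}X)$ on symmetric matrices.

### F.5 Identifying the limit

*The case $\alpha=1/2$, $m=0$.* By (F.4), any two solutions of (F.3) satisfy
$$
\tfrac d{dt}|Z-Z'|_{\mathcal A}^2\le-2|Z-Z'|_{\mathcal A}^2.
$$
Letting the initial time tend to $-\infty$ shows that two complete solutions coincide. A complete solution therefore equals its translates, so it is the unique equilibrium. Substituting $H=c_0Z$ and using $\Sigma(\rho Z)=\Sigma(Z)/\rho$ gives the equation in part 2. When $A=C=F$, we have $\Sigma(H)=H^{-1}/2$, and the stated matrix solves it.

*The case $\alpha<1/2$.* Let $Z$ be complete. By (F.2), $\frac d{dt}\log\det Z=\nu\vartheta(Z)-\beta d$. Put
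$$
\rho(t)=e^{\beta t/\nu}(\det Z(t))^{-m/\nu},\qquad W=\rho Z,\qquad s(t)=\int_{-\infty}^t\rho(t')^2\,dt' .
$$
Then $\dot\rho/\rho=\beta-m\vartheta(Z)$. Since $\rho\asymp e^{\beta t/\nu}$, the function $s$ maps $\mathbb R$ onto $(0,\infty)$, and
$$
\frac{dW}{ds}=\mathcal A\Sigma(W),\qquad W(0+)=0.\tag{F.5}
$$
By (F.4), the $|\cdot|_{\mathcal A}$-distance between two solutions of (F.5) is nonincreasing. So (F.5) has at most one positive definite solution.

The problem (F.5) is invariant under $W(s)\mapsto a^{-1}W(a^2s)$ for $a>0$. Hence $W(s)=\sqrt{2s}\,S$ for some $S\succ0$, and substitution gives $S=\mathcal A\Sigma(S)$. Conversely, every such $S$ yields a solution of (F.5), so $S$ is unique.

It follows that $Z(t)=\sigma(t)S$ for a scalar function $\sigma$. By (F.2), $\vartheta(S)=d$, so (F.3) becomes
$$
\tfrac12\tfrac d{dt}\sigma^2=\nu-\beta\sigma^2.
$$
The only solution bounded on $\mathbb R$ is $\sigma^2=\nu/\beta$. Therefore
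$$
\sqrt n\,\tau_n\mathbf H_n^{-1}=\mathbf Z_n^{-1}\longrightarrow\sqrt{\beta/\nu}\;S^{-1}.
$$
Finally, if $A$ and $C$ commute, then $\Sigma(C^{1/2})=\frac12A^{-1}C^{1/2}$, so $S=C^{1/2}$. ∎
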